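\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pp}{P_{\mathrm e}^{(\mathrm p)}}
\newcommand{\Pj}{P_{\mathrm e}^{(\mathrm j)}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}

\title{Finite-Blocklength Bounds for the A-channel:\\
A Short Counting Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two achievability bounds of Lancho, Fengler and
Polyanskiy for the noiseless unsourced A-channel with a known number of users:
the cover-decoding bound as published, and the joint-decoding bound with one
normalizing factor corrected. Both follow from one union bound. For joint
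decoding, a count of triples of words replaces the coupon-collector Markov
chain and its generating function, and gives the probability of confusion in
one channel use in closed form. We also show that a correction is necessary.
If the factor is taken to be constant, as in the published statement, then for
an explicit family of large parameters no code meets the joint-decoding bound,
under either the per-user or the joint error criterion.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study a noiseless multiple-access channel in which each of $K$ users sends
one symbol of $[q]=\{1,\dots,q\}$ per channel use. If user $j$ sends $x_{i,j}$
at use $i$, the receiver sees
\begin{equation}\label{eq:channel}
  Y_i=\{x_{i,1},\dots,x_{i,K}\},
\end{equation}
a set that records neither senders nor repetitions. This is the A-channel of
Chang and Wolf~\cite{CW}, whose behavior for large $K$ and $q$ was analyzed
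in~\cite{BP}. Following~\cite{Pol}, it is called \emph{unsourced} when the
users share a codebook and the receiver only has to list the messages sent.
Codes for this channel serve as outer codes in coded compressed
sensing~\cite{ACN}.

The main result of Lancho, Fengler and Polyanskiy~\cite{LFP} is a pair of
finite-blocklength achievability bounds, one for cover
decoding~\cite[Th.~1]{LFP} and one for joint decoding~\cite[Th.~2]{LFP}. The
two are derived separately. For the second, the probability of confusing two
lists in one channel use is split according to the number $\eta$ of distinct
symbols in their common part. A law $\bar p_\eta$ is assigned to $\eta$, the
other symbols are modeled by a coupon-collector Markov chain, and the required
probabilities are extracted from a generating function by repeated
convolution. The cover bound was extended to a channel with insertions
in~\cite{FLP}, which refers to~\cite{LFP} for the argument. General
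permutation-invariant channels with a shared codebook are treated
in~\cite{YKE} by threshold decoding, which gives bounds of a different form.
We know of no other proof of the bounds of~\cite{LFP}.

In this paper, we obtain both bounds from one lemma and one count. The count
rests on a symmetry: the true list and a competing list produce the same
output exactly when each completes their common part to that output. If the
common part has $h$ completions, there are $h^2$ ways for this to happen. No
law for $\eta$, Markov chain, generating function or recursion is needed. The
whole proof is Appendix~\ref{app:ach}. We keep from~\cite{LFP} the random
codebook, the two decoders and the idea of conditioning on the output
cardinalities. The lemma is an instance of the random-coding union argument
of~\cite{PPV}. Treating repeated messages separately and sorting errors by the
number of wrong messages are as in~\cite{Pol}.

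The count also exposes an error. The statement of~\cite[Th.~2]{LFP} defines
$\bar p_\eta$ through a normalizing constant, whereas its proof needs
$\bar p_\eta$ to be the conditional law of $\eta$ given the output
cardinality. The two differ in general. We prove the theorem, for all
parameters, with the conditional law. We do not prove the version with a
constant, because it is false: Theorem~\ref{th:false} gives parameters for
which no code satisfies it. That counterexample adapts the disguised-item
argument of group testing~\cite{MTT,Ald,COGHL}, in the form given by
Aldridge~\cite{Ald}. It plays no part in the achievability proof.

\section{Finite-Blocklength Framework}\label{sec:fbl}
Throughout, $1\le K<q$, $M\ge K$ and $n\ge1$ are integers, and the receiver
knows $K$. The messages $W_1,\dots,W_K$ are independent and uniform on $[M]$.

\begin{definition}[Code]
A code assigns to each $m\in[M]$ a codeword
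$(c_{1,m},\dots,c_{n,m})\in[q]^n$, and has a decoder $g$ that maps each output
$\bY=(Y_1,\dots,Y_n)$ to a $K$-element subset of $[M]$. User $j$ sends
$x_{i,j}=c_{i,W_j}$ over~\eqref{eq:channel}. The per-user probability of error
(PUPE) and the joint probability of error (JPE) are
\begin{align*}
 \Pp&=\PP[W_j\notin g(\bY)\text{ or }W_j=W_{j'}\text{ for some }j'\ne j],\\
 \Pj&=\PP[\{W_1,\dots,W_K\}\ne g(\bY)].
\end{align*}
\end{definition}
By symmetry, $\Pp$ does not depend on $j$. A repeated message always causes a
joint error, since $|g(\bY)|=K$. For $U\subseteq[M]$ we write
$c_i(U)=\{c_{i,m}:m\in U\}$.

\subsection{Non-Asymptotic Achievability Bounds}
We draw all the $c_{i,m}$ independently and uniformly from $[q]$ and use one
of two decoders. Both return $[K]$ on outputs that the codebook cannot
produce from $K$ distinct messages.

\paragraph*{\textbf{Cover decoder}}
A message $m$ is \emph{covered} if $c_{i,m}\in Y_i$ for all $i$. The decoder
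returns a uniformly chosen set of $K$ covered messages. This choice is made in
advance for each possible output and is part of the random code.

\paragraph*{\textbf{Joint decoder}}
The decoder returns any $K$-element set $U$ with $c_i(U)=Y_i$ for all $i$, say
the lexicographically first.

Let $S(a,b)$ be the number of partitions of $[a]$ into $b$ nonempty blocks,
with $S(0,0)=1$. Thus $b!\,S(a,b)$ words of length $a$ use exactly a given set
of $b$ symbols. Let $(A_1,\dots,A_K)$ be multinomial with $n$ trials and
probabilities
\begin{equation}\label{eq:pk}
  p_k=\binom qk\frac{k!\,S(K,k)}{q^K},\qquad k\in[K].
\end{equation}

\begin{theorem}[Cover decoding]\label{th:cover}
For $\ell\in[K]$, let
\begin{equation}
 C_\ell=\EE\Biggl[\min\Biggl\{1,\binom{M-K}{\ell}
        \prod_{k=1}^K\Bigl(\frac kq\Bigr)^{\ell A_k}\Biggr\}\Biggr].
\end{equation}
Each of the following inequalities holds for some code with cover decoding:
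\begin{align}
 \Pp&\le\frac{\binom K2}{M}+\sum_{\ell=1}^{K-1}\frac{\ell}{K+\ell}\,C_\ell+C_K,
 \label{eq:coverP}\\
 \Pj&\le\frac{\binom K2}{M}+C_1.\label{eq:coverJ}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cover}.
\end{IEEEproof}

This is exactly~\cite[Th.~1]{LFP}. The second bound uses two classical
occupancy counts~\cite[Ch.~IV]{Fel}. For $k,\ell\in[K]$ and $0\le\eta\le k$,
put
\begin{align}
 s_\eta&=\binom k\eta\,\eta!\,S(K-\ell,\eta),\\
 h_\eta&=\sum_{j=0}^{k-\eta}(-1)^j\binom{k-\eta}{j}(k-j)^\ell,
\end{align}
with the dependence on $k$ and $\ell$ suppressed. Then $s_\eta$ counts the
words in $[k]^{K-\ell}$ with exactly $\eta$ distinct symbols. By
inclusion--exclusion, $h_\eta$ counts the words in $[k]^\ell$ that contain each
of $k-\eta$ prescribed symbols. All sums over $\eta$ run over
\begin{equation}\label{eq:range}
  \max\{0,k-\ell\}\le\eta\le\min\{k,K-\ell\}.
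\end{equation}
Outside this range, $s_\eta h_\eta=0$.

\begin{theorem}[Joint decoding]\label{th:joint}
For $k,\ell\in[K]$, let
\begin{align}
 \beta_{k,\ell}&=\frac{\sum_\eta s_\eta h_\eta^2}
                      {q^\ell\sum_\eta s_\eta h_\eta},\label{eq:beta}\\
 J_\ell&=\EE\Biggl[\min\Biggl\{1,\binom K\ell\binom{M-K}{\ell}
        \prod_{k=1}^K\beta_{k,\ell}^{A_k}\Biggr\}\Biggr].\label{eq:J}
\end{align}
Each of the following inequalities holds for some code with joint decoding:
\begin{align}
 \Pp&\le\frac{\binom K2}{M}+\sum_{\ell=1}^{K}\frac{\ell}{K}\,J_\ell,
 \label{eq:jointP}\\
 \Pj&\le\frac{\binom K2}{M}+\sum_{\ell=1}^{K}J_\ell.\label{eq:jointJ}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:joint}.
\end{IEEEproof}

\subsection{The Normalizing Factor}\label{sec:norm}
The bounds of~\cite[Th.~2]{LFP} are~\eqref{eq:jointP} and~\eqref{eq:jointJ}
with $\sum_\eta\bar p_\eta\,p(k,\ell,\eta)$ in place of $\beta_{k,\ell}$, where
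\begin{equation*}
 \bar p_\eta=\frac{s_\eta}{k^{K-\ell}Z_\eta},\qquad
 p(k,\ell,\eta)=\Bigl(\frac kq\Bigr)^{\ell}\pi(k,\ell,\eta).
\end{equation*}
The factor $Z_\eta$ makes the $\bar p_\eta$ sum to one. The quantity
$\pi(k,\ell,\eta)$ is the probability that $\ell$ uniform draws from $k$
coupons complete a collection that already holds $\eta$ of them. Hence
$\pi(k,\ell,\eta)=h_\eta/k^\ell$ and $p(k,\ell,\eta)=h_\eta/q^\ell$.

Among the words in $[k]^K$ that use all $k$ symbols, exactly $s_\eta h_\eta$
have $\eta$ distinct symbols in their first $K-\ell$ positions. Therefore
\begin{equation}\label{eq:total}
  \sum_\eta s_\eta h_\eta=k!\,S(K,k),
\end{equation}
and the conditional law of $\eta$ given $|Y_i|=k$ is
$s_\eta h_\eta/(k!\,S(K,k))$. This is the law required by the
total-probability step in~\cite[App.~A-C]{LFP}. It equals $\bar p_\eta$ when
\begin{equation}\label{eq:Z}
  Z_\eta=\frac{\pi(k,K,0)}{\pi(k,\ell,\eta)},
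\end{equation}
and then $\sum_\eta\bar p_\eta\,p(k,\ell,\eta)=\beta_{k,\ell}$. So
Theorem~\ref{th:joint} is~\cite[Th.~2]{LFP}, term for term, with $Z_\eta$
given by~\eqref{eq:Z}.

In~\cite{LFP}, however, $Z_\eta$ is described as a constant. If it does not
depend on $\eta$, then $\sum_\eta\bar p_\eta\,p(k,\ell,\eta)$ becomes
\begin{equation}\label{eq:tilde}
 \tilde\beta_{k,\ell}=\frac{\sum_\eta s_\eta h_\eta}{q^\ell\sum_\eta s_\eta}.
\end{equation}
By Cauchy--Schwarz, $\tilde\beta_{k,\ell}\le\beta_{k,\ell}$. The inequality is
strict already for $K=3$, $k=2$, $\ell=1$. There $s_1=s_2=2$, $h_1=1$ and
$h_2=2$, so $\beta_{2,1}=5/(3q)$ and $\tilde\beta_{2,1}=3/(2q)$. The next
result shows that no other argument or choice of code can establish the
smaller bound in general.

\begin{theorem}[Constant normalization fails]\label{th:false}
Let $n\ge1000$, $K=n^2$, $q=n^3$ and $M=(2n)^n$. With $\tilde\beta_{k,\ell}$
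in place of $\beta_{k,\ell}$, the right-hand sides of~\eqref{eq:jointP}
and~\eqref{eq:jointJ} are at most $n^4/M$. Yet every code with these
parameters has
\begin{equation}\label{eq:converse}
  \min\{\Pp,\Pj\}\ge\frac{(4/3)^n}{4M}>\frac{n^4}{M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

\begin{remark}
For $\ell=K$ only $\eta=0$ occurs, so $\beta_{k,K}=\tilde\beta_{k,K}$. The term
from which~\cite{LFP} derives its normal approximation is thus unchanged.
Theorem~\ref{th:false} concerns large parameters and very small error
probabilities. It does not decide whether the particular curves plotted
in~\cite{LFP} are achievable, and we have not recomputed them.
\end{remark}

\section{Application to Group Testing}
As observed in~\cite{LFP}, a codebook defines a nonadaptive design with $M$
items and $nq$ tests. Test $(i,x)$ contains the items $m$ with $c_{i,m}=x$. If
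$T$ is the set of defectives, this test is positive exactly when
$x\in c_i(T)$. Our proof therefore also gives~\cite[Cor.~1]{LFP}, with the
normalization~\eqref{eq:Z}.

\begin{corollary}
Let the defectives form a uniform $K$-element subset of $[M]$, with $K$ known,
and let the tests be noiseless. Each bound in Theorems~\ref{th:cover}
and~\ref{th:joint} is met, without the term $\binom K2/M$, by some design with
$nq$ tests. Here $\Pp$ stands for the expected fraction of defectives missed
and $\Pj$ for the probability that recovery is not exact.
\end{corollary}
\begin{IEEEproof}
These are the quantities $\EE[D]/K$ and $\PP[D\ge1]$ bounded in
Appendix~\ref{app:ach}.
\end{IEEEproof}

\section{Conclusions}
The cover and joint bounds for the unsourced A-channel are the same union
bound, applied to the tests $c_i(U)\subseteq Y_i$ and $c_i(U)=Y_i$. Given
$|Y_i|=k$, a set $U$ with $\ell$ wrong messages passes the first with
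probability $(k/q)^\ell$. If $|U|=K$, it passes the second with
probability~\eqref{eq:beta}, a ratio of two counts. This ratio supplies the
correct normalization in~\cite[Th.~2]{LFP}; with a constant normalization,
that theorem fails for some parameters.

\appendices
\section{Proofs of the Achievability Bounds}\label{app:ach}
\subsection{Preliminaries}
Two messages coincide with probability at most $\binom K2/M$. Given that none
do, $(W_1,\dots,W_K)$ is a uniform ordering of a uniform $K$-element set $T$,
and $Y_i=c_i(T)$. With $D=|T\setminus g(\bY)|$, every code therefore satisfies
\begin{equation}\label{eq:reduce}
 \Pp\le\frac{\binom K2}{M}+\frac{\EE[D]}{K},\quad
 \Pj\le\frac{\binom K2}{M}+\PP[D\ge1].
\end{equation}
For either criterion, some code does at least as well as the ensemble average.
So it suffices to fix an arbitrary $T$ and to bound $\EE[D]$ and $\PP[D\ge1]$
over the random code. We call $(c_{i,m})_{m\in[M]}$ the $i$-th \emph{row} of
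the codebook.

\begin{lemma}\label{lem:union}
Let $U$ range over a fixed family of size $F$. For each $U$ and $i\in[n]$, let
$E_{U,i}$ be an event determined by row $i$, with
$\PP\bigl[E_{U,i}\bigm||Y_i|=k\bigr]=b_k$ for all $k\in[K]$. Then
\begin{equation*}
 \PP\Biggl[\bigcup_U\bigcap_{i=1}^nE_{U,i}\Biggr]
 \le\EE\Biggl[\min\Biggl\{1,F\prod_{k=1}^Kb_k^{A_k}\Biggr\}\Biggr].
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The rows are independent, and $|Y_i|$ is a function of row $i$ with
law~\eqref{eq:pk}. Hence the counts $A_k=|\{i:|Y_i|=k\}|$ have the stated
multinomial law, and the rows remain independent given $|Y_1|,\dots,|Y_n|$.
Under this conditioning each intersection has probability
$\prod_kb_k^{A_k}$, so the union has probability at most
$\min\{1,F\prod_kb_k^{A_k}\}$. Now take the expectation.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:cover}}\label{app:cover}
Let $N$ be the number of covered messages outside $T$. If $N\ge\ell$, some
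$\ell$-element set $U\subseteq[M]\setminus T$ has $c_i(U)\subseteq Y_i$ for all
$i$. Lemma~\ref{lem:union} with $F=\binom{M-K}{\ell}$ and $b_k=(k/q)^\ell$
gives $\PP[N\ge\ell]\le C_\ell$. The decoder picks $K$ of the $K+N$ covered
messages uniformly, so $\PP[D\ge1]\le\PP[N\ge1]$ and
\begin{align*}
 \frac{\EE[D]}{K}&=\EE\Bigl[\frac{N}{K+N}\Bigr]\\
 &\le\sum_{\ell=1}^{K-1}\frac{\ell}{K+\ell}\,\PP[N\ge\ell]+\PP[N\ge K].
\end{align*}
Together with~\eqref{eq:reduce}, this proves~\eqref{eq:coverP}
and~\eqref{eq:coverJ}.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:joint}}\label{app:joint}
If $D=\ell\ge1$, then $c_i(U)=Y_i$ for all $i$ for one of the
$\binom K\ell\binom{M-K}{\ell}$ sets $U$ with $|U|=K$ and
$|T\setminus U|=\ell$. Fix any of these sets $U$, a row $i$, and a set
$y\subseteq[q]$ of size $k$. Let $u,v,v'$ be the restrictions of row $i$ to
$T\cap U$, $T\setminus U$ and $U\setminus T$. All triples $(u,v,v')$ are
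equally likely.

Say that a word in $[q]^\ell$ \emph{completes} $u$ if the two words together
use exactly the symbols of $y$. Only words $u\in y^{K-\ell}$ can be completed.
Of these, $s_\eta$ have $\eta$ distinct symbols, and each such word has
$h_\eta$ completions.

The event $Y_i=y$ says that $v$ completes $u$, with $v'$ arbitrary. It consists
of $q^\ell\sum_\eta s_\eta h_\eta$ triples. The event $c_i(U)=Y_i=y$ says that
both $v$ and $v'$ complete $u$. It consists of $\sum_\eta s_\eta h_\eta^2$
triples. The ratio is $\beta_{k,\ell}$ for every $y$ of size $k$, so
\begin{equation*}
 \PP\bigl[c_i(U)=Y_i\bigm||Y_i|=k\bigr]=\beta_{k,\ell}.
\end{equation*}
Lemma~\ref{lem:union} gives $\PP[D=\ell]\le J_\ell$, and~\eqref{eq:reduce}
yields~\eqref{eq:jointP} and~\eqref{eq:jointJ}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:false}}\label{app:false}
For $n\ge1000$ we have $n/100\ge\ln(2n)+(3\ln n)/n$ and
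$(2\ln n)/n\le\ln(25/24)$. Equivalently,
\begin{equation}\label{eq:num}
  Kn\,e^{-K/100}\le1/M,\qquad K\le(25/24)^n.
\end{equation}

\subsection{A Lower Bound for Every Code}
Fix a code. Let $\bY'$ be the output that users $2,\dots,K$ would produce
alone. It is independent of $W_1$, so $\PP[W_1\in g(\bY')]=K/M$. Hence
\begin{align}
 \min\{\Pp,\Pj\}&\ge\PP[W_1\notin g(\bY)]\nonumber\\
   &\ge\PP[\bY=\bY']-K/M.\label{eq:hidden}
\end{align}
As in~\cite{Ald}, we bound the last probability by positive correlation and
averaging. We use Harris's inequality~\cite{Har}: if a random subset of a
finite set contains the elements independently, and $E_1,\dots,E_n$ are events
preserved under enlarging the subset, then
$\PP[\bigcap_iE_i]\ge\prod_i\PP[E_i]$.

Extend $W_1,W_2,\dots$ to an infinite sequence of independent uniform
messages, and let $L$ be an independent Poisson variable with mean $\mu=2K/3$.
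The multiplicities of the messages among $W_2,\dots,W_{L+1}$ are independent
Poisson variables with mean $\mu/M$. Thus the set $R=\{W_2,\dots,W_{L+1}\}$
contains the messages independently.

Let $P_i(x)$ be the fraction of messages $m$ with $c_{i,m}=x$, and put
$t_i=1/(\mu P_i(c_{i,W_1}))$. Since $c_{i,W_1}$ has law $P_i$, we have
$\EE[t_i]\le q/\mu=3n/2$. Given $W_1$, the event
$E_i=\{c_{i,W_1}\in c_i(R)\}$ is preserved under enlarging $R$ and has
probability $1-e^{-1/t_i}\ge1/(1+t_i)$. Harris's inequality, the
arithmetic--geometric mean inequality and Jensen's inequality give, in turn,
\begin{align*}
 \PP\Bigl[\bigcap_iE_i\Bigr]
 &\ge\EE\Bigl[\prod_i\frac1{1+t_i}\Bigr]
  \ge\EE\Bigl[\Bigl(1+\frac1n\sum_it_i\Bigr)^{-n}\Bigr]\\
 &\ge\Bigl(1+\frac{3n}2\Bigr)^{-n}.
\end{align*}
The last quantity is at least $e^{-2/3}(3n/2)^{-n}\ge(4/3)^n/(2M)$.

If all the $E_i$ hold and $L<K$, then $\bY=\bY'$. Markov's inequality for
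$(3/2)^L$ and~\eqref{eq:num} give
\begin{equation*}
 \PP[L\ge K]\le\bigl(\tfrac23e^{1/3}\bigr)^K\le e^{-K/100}\le1/M.
\end{equation*}
So the right-hand side of~\eqref{eq:hidden} is at least
$\bigl(\frac12(4/3)^n-K-1\bigr)/M$. Since $\frac14(4/3)^n>n^4\ge K+1$, this
proves~\eqref{eq:converse}.

\subsection{The Bound with Constant Normalization}
We first show that, if $k=K-j$ with $0\le j\le K/100$, then
\begin{equation}\label{eq:claim}
  q^\ell\tilde\beta_{k,\ell}\le\ell!\,(6/5)^\ell
  \qquad\text{for all }\ell\in[K].
\end{equation}

Suppose that $\ell\le K/2$. In~\eqref{eq:tilde}, use~\eqref{eq:total} for the
numerator and keep only the term $\eta=k-\ell$ of the denominator. This gives
\begin{equation*}
 q^\ell\tilde\beta_{k,\ell}\le\ell!\,\frac{S(K,K-j)}{S(K-\ell,K-\ell-j)}.
\end{equation*}
A partition of $[m]$ into $m-j$ blocks has at least $m-2j$ singleton blocks.
Counting partitions with one marked singleton, we get
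\begin{equation*}
  (m-2j)\,S(m,m-j)\le m\,S(m-1,m-1-j).
\end{equation*}
For $m>K/2$ we have $m/(m-2j)\le25/24$. Multiplying over $K-\ell<m\le K$
proves~\eqref{eq:claim} in this case.

Suppose that $\ell>K/2$. The number $q^\ell\tilde\beta_{k,\ell}$ is a weighted
mean of the $h_\eta$ over the range~\eqref{eq:range}. In that range
$r=\ell-(k-\eta)$ satisfies $0\le r\le j$. Placing the $\ell-r$ prescribed
symbols and then filling the other $r$ positions shows that
$h_\eta\le\ell!\,K^r/r!$. Moreover,
\begin{equation*}
 \frac{K^r}{r!}=100^r\,\frac{(K/100)^r}{r!}
 \le(100e)^{K/100}\le(100e)^{\ell/50}.
\end{equation*}
As $100e<(6/5)^{50}$, this completes the proof of~\eqref{eq:claim}.

Now realize the $A_k$ as the counts of output cardinalities for a random
codebook, as in Lemma~\ref{lem:union}. Let $G$ be the event that
$K-|Y_i|\le K/100$ for all $i$. The difference $K-|Y_i|$ counts the users who
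repeat the symbol of an earlier user. Given the earlier symbols, each user
does so with probability at most $K/q=1/n$. With $d=\lceil K/100\rceil$, the
union bound gives
\begin{equation}\label{eq:bad}
 \PP[G^{\mathrm c}]\le n\binom Kd n^{-d}
 \le n\Bigl(\frac{100e}{n}\Bigr)^{d}\le n\,e^{-K/100}.
\end{equation}
On $G$, inequalities~\eqref{eq:claim} and~\eqref{eq:num} give
\begin{align*}
 \binom K\ell\binom{M-K}{\ell}\prod_k\tilde\beta_{k,\ell}^{A_k}
 &\le(KM)^\ell\Bigl(\ell!\Bigl(\frac{6}{5q}\Bigr)^{\ell}\Bigr)^{n}\\
 &\le a_\ell^{\,n},
\end{align*}
where $a_\ell=\ell!\,(5/(2K))^\ell$. The ratio $a_{\ell+1}/a_\ell$ increases
with $\ell$, so $a_\ell\le\max\{a_1,a_K\}$. Here $a_1=5/(2n^2)\le1/(4n)$. By
$K!\le eK(K/e)^K$ and~\eqref{eq:num},
\begin{equation*}
  a_K\le eK\Bigl(\frac5{2e}\Bigr)^K\le eK\,e^{-K/100}\le\frac1{4n}.
\end{equation*}
Hence $a_\ell^{\,n}\le2^{-n}/M$ for every $\ell\in[K]$. Combining this
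with~\eqref{eq:bad} and~\eqref{eq:num}, the right-hand side
of~\eqref{eq:jointJ}, with $\tilde\beta_{k,\ell}$ in place of
$\beta_{k,\ell}$, is at most
\begin{equation*}
 \frac{\binom K2}{M}+\frac{K2^{-n}}{M}+Kn\,e^{-K/100}
 \le\frac{\binom K2+2}{M}\le\frac{n^4}{M}.
\end{equation*}
The right-hand side of~\eqref{eq:jointP} is no larger.\hfill\IEEEQED

\end{document}
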